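\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Asymptotically Tight Bounds for the Capacity and Error Exponents of Convex-Constrained AWGN Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the capacity, and the R\'enyi capacities of all positive orders, of the vector AWGN channel whose input lies in an arbitrary compact convex set. The upper and lower bounds involve only the intrinsic volumes of the set. Their gap is governed by the variation of an active dimension $d$ with the SNR. For every set in every dimension, they give the capacity to within $\varepsilon$ nats per dimension outside a set of SNRs of total length $O(\varepsilon^{-1}\log^2(e/\varepsilon))$ dB. When $d$ tends to infinity and varies by $o(d)$ over bounded dB ranges, we also determine the error exponent up to half a bit per active dimension below capacity, and the strong converse exponent above capacity. Both are given by Poltyrev's function for an unconstrained channel of dimension $d$. For convex constraints with memory whose intrinsic volumes have a growth rate, this gives the high-SNR capacity up to $o(1)$ and, if the pre-log is positive, both exponents, even when the constraint sets have zero volume.
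\end{abstract}

\begin{IEEEkeywords}
Capacity, amplitude constraint, reliability function, intrinsic volumes
\end{IEEEkeywords}

\section{Introduction}
Smith \cite{Smith} proved that a finitely supported input achieves the capacity of the scalar Gaussian channel under an amplitude constraint. McKellips \cite{McKellips} found an analytic upper bound that is tight at high SNR. Thangaraj et al.\ \cite{Thangaraj} rederived it by duality, refined it and extended it to balls. Rassouli and Clerckx \cite{RC} tightened the scalar bound by adjusting the tails of the test density, and named general vector channels as the next goal. The scalar high-SNR expansion has since been obtained to all orders \cite{Scalar}.

Less is known for a general constraint set. The duality bounds of \cite{Dytso} replace the set by a ball or a box. Jog and Anantharam \cite{Jog} and Favano et al.\ \cite{Favano} use intrinsic volumes to obtain sphere-packing bounds. These meet the entropy power lower bound when the set is wide, compared with the noise, in all directions. Mourtada \cite{Mourtada} expressed the R\'enyi capacity of order infinity exactly through intrinsic volumes, and determined the Shannon capacity up to constant factors. For a general set, these results do not give the asymptotically exact capacity when only some of the dimensions rise above the noise. This is the situation for ill-conditioned channel matrices and for filters with stop bands.

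In this paper, we treat this situation for every compact convex set. The intrinsic volumes define an active dimension $d$, which increases with the SNR. Wherever $d$ varies slowly, we determine the capacity up to $o(d)$. If $d$ is also large, we determine the exponents of the optimal error probability at rates above the critical rate. These exponents do not depend on the shape of the set, and are given by the function that Poltyrev \cite{Poltyrev} found for coding without an input constraint. Since $d$ is monotone and at most $n$, it can vary quickly on the scale of $n$ only over a bounded number of decibels. No exactness is claimed at those SNRs.

The main step is to pass from the intrinsic volumes, which are global averages, to a bound at \emph{every} point of the set. We show that the likelihood-ratio statistic at any input has the exponential moments of, at most, a slightly shifted chi-square variable with about $d$ degrees of freedom.

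Section \ref{prelim} collects definitions and earlier bounds. Section \ref{main} contains the theorems, with two lemmas proved in the appendices. Section \ref{num} gives examples and comparisons, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}
Let $K\subset\R^n$ be nonempty, compact and convex. The channel is
\begin{equation}\label{channel}
Y=X+\sigma Z,\qquad X\in K,
\end{equation}
where $Z\sim\mathcal N(0,I_n)$ is independent of $X$ and has density $\psi$. The dimension $n$ may count antennas, time samples or both, and a channel matrix is absorbed into $K$. Logarithms are natural.

Let $P_x$ be the law of $Y$ given $X=x$. The R\'enyi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int (dP)^\alpha (dQ)^{1-\alpha}$, and $D_1$ is the relative entropy. The R\'enyi capacity of order $\alpha>0$ is
\begin{equation}\label{dual}
C_\alpha=\inf_Q\sup_{x\in K}D_\alpha(P_x\|Q).
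\end{equation}
It is nondecreasing in $\alpha$, and $C_1$ is the capacity $C=C(K)=\max I(X;Y)$.

Let $P_e(M)$ be the least average error probability of a code with $M$ codewords in $K$, for one use of (\ref{channel}). Since (\ref{dual}) equals the maximal Sibson information \cite{Nakiboglu}, the bounds of Gallager \cite{Gallager} and Arimoto \cite{Arimoto,PV} read
\begin{align}
P_e(M)&\le e^{-\rho(C_{1/(1+\rho)}-\log M)},& 0&<\rho\le1,\label{gal}\\
1-P_e(M)&\le e^{-\rho(C_{1/(1+\rho)}-\log M)},& -1&<\rho<0.\label{ari}
\end{align}

The intrinsic volumes $V_j(K)$ are defined by Steiner's formula $\vol_n(K+rB^n)=\sum_jV_j(K)\vol_{n-j}(rB^{n-j})$, where $B^i$ is the unit ball of $\R^i$. They are nonnegative, monotone and continuous in $K$ \cite{Schneider}. For $t>0$ define
\begin{equation}\label{Fdef}
F(t)=\log\sum_{j=0}^nV_j(K)\Big(\frac{t}{\sigma\sqrt{2\pi}}\Big)^j,\qquad d(t)=tF'(t).
\end{equation}
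The sum is the Wills functional \cite{Hadwiger} of a dilate of $K$, and it is multiplicative over Cartesian products. The number $d(t)$ is the mean of $j$ under weights proportional to the terms of the sum, a distribution studied in \cite{Lotz,PZ}. Hence $F$ is convex in $\log t$, and $d(t)$ increases from $0$ to $\dim K$. We call $d=d(1)$ the \emph{active dimension}.

The tangent to $F$ at $T$, on a logarithmic scale, and the height of $F$ above it are
\begin{align}
\ell_T(t)&=F(T)-d(T)\log\frac Tt,\nonumber\\
\delta_T(t)&=F(t)-\ell_T(t)=\int_t^T\big(d(T)-d(u)\big)\frac{du}u.\label{delta}
\end{align}
On $(0,T]$, $\delta_T$ is nonnegative and nonincreasing. We also put
\begin{equation*}
\theta_\alpha=\alpha^{\frac1{2(1-\alpha)}},\qquad \theta_1=e^{-1/2},\qquad U=F(\theta_1).
\end{equation*}
The number $\theta_\alpha$ increases from $0$ to $1$ with $\alpha$, and $\theta_{1/2}=\frac12$.

For $K=[-A,A]$ and $P=A^2/\sigma^2$, we get $U=\log(1+\sqrt{2P/(\pi e)})$, which is the bound of \cite{McKellips}. For general $K$, it is shown in \cite{Mourtada} that $C_\infty=F(1)$. In our notation, the entropy power and sphere-packing bounds in \cite[(16), (27), (28)]{Favano} are
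\begin{align}
C&\ge\frac n2\log\Big(1+\frac{V_n(K)^{2/n}}{2\pi e\sigma^2}\Big),\label{epi}\\
C&\le\sup_{0\le k\le n}\Big\{\inf_{t>0}\Big[F(t)-k\log\frac t{\theta_1}\Big]
+\frac{n-k}2\log\frac n{n-k}\Big\}.\label{sp}
\end{align}

The proofs use the projection $p_L(z)$ of $z$ onto a compact convex set $L$. Write $\nu_L(z)=z-p_L(z)$ and $\Delta=\ip{\nu_L}{p_L}$. We drop subscripts and arguments when they are clear. The function
\begin{align}
G_L(z)&=\max_{v\in L}\Big\{\ip zv-\frac{|v|^2}2\Big\}\nonumber\\
&=\frac{|z|^2-|\nu|^2}2=\frac{|p|^2}2+\Delta\label{Gdef}
\end{align}
is convex and Lipschitz in $z$, and increases with $L$. If $0\in L$, the variational inequality of the projection gives
\begin{equation}\label{obtuse}
\Delta\ge0,\qquad |p|^2\le\ip zp\le2G_L(z).
\end{equation}

Suppose that $L$ is a polytope. Then $\R^n$ is partitioned into the cells $\operatorname{relint}(f)+N_f$, where $f$ runs over the faces of $L$, including $L$ itself, and $N_f$ is the normal cone. On such a cell we set $j_L(z)=\dim f$. In its interior, $\nabla p$ is an orthogonal projection of rank $j$. The volume $V_i(L)$ is the sum, over the $i$-dimensional faces, of $\vol_i(f)$ times the standard Gaussian measure of $N_f$ within its span \cite[Sec.~4.2]{Schneider}. Integrating cell by cell shows that, for a polytope $K$ and $\sigma=1$,
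\begin{align}
q_\theta(y)&=e^{-F(\theta)}\,\theta^{\,j_K(y)}\,\psi(\nu_K(y)),\label{test}\\
w_t(y)&=e^{-F(t)}\,\psi(\nu_{tK}(y))\label{wills}
\end{align}
are probability densities, and that $j_{tK}$ has mean $d(t)$ under $w_t$. The normalization of $w_t$ is Hadwiger's formula \cite{Hadwiger}, which holds for every compact convex $K$.

For $b>0$, the map $S_b(z)=\nu_L(z)+b\,p_L(z)$ takes each cell of $L$ onto the corresponding cell of $bL$, with Jacobian $b^j$. It is therefore a bijection of $\R^n$, and the projection of $S_b(z)$ onto $bL$ is $b\,p_L(z)$. For any $\phi\ge0$, a change of variables gives
\begin{equation}\label{cv}
\E\phi(Z)=\E\Big[\phi(S_bZ)\,b^{\,j}e^{-(b-1)\Delta-(b^2-1)|p|^2/2}\Big],
\end{equation}
with $j$, $\Delta$ and $p$ evaluated at $Z$. Finally, Stein's identities of first and second order \cite{MW,BZ} give
\begin{equation}\label{stein}
\E\ip Zp=\E j,\qquad \E\big(\ip Zp-j\big)^2=\E|p|^2+\E j.
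\end{equation}

\section{Main results}\label{main}
\begin{theorem}\label{T1}
For every nonempty compact convex $K\subset\R^n$ and every $\sigma>0$,
\begin{equation}\label{shannon}
0\le U-C\le\delta_T(\theta_1)+\frac{d(T)}{2T^2}\qquad(T\ge1).
\end{equation}
Moreover, for every $0<\alpha<\infty$,
\begin{equation}\label{renyi}
0\le F(\theta_\alpha)-C_\alpha\le3\delta_T(\theta_\alpha)+\frac{4d(T)}{T^{1/4}}\qquad(T\ge16).
\end{equation}
\end{theorem}

The ambient dimension does not appear in these bounds. By (\ref{delta}), the first error term involves only the increase of $d(t)$ between $\theta_\alpha$ and $T$.

\begin{proof}
We scale so that $\sigma=1$. The capacities are monotone in $K$, while $F(t)$ and $d(t)$ are continuous in $K$. Approximating from inside and from outside, we may assume that $K$ is a polytope.

\emph{Upper bounds.} Fix $x\in K$ and let $L=K-x$. For the test density (\ref{test}),
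\begin{equation}\label{llr}
\log\frac{\psi(z)}{q_\theta(x+z)}=F(\theta)-\frac{|p|^2}2-\Delta-j\log\theta.
\end{equation}
Take $\theta=\theta_\alpha$. If $\alpha=1$, then (\ref{stein}) gives
\begin{equation*}
D_1(P_x\|q_\theta)=U-\tfrac12\E\Delta\le U.
\end{equation*}
(For $K=[-A,A]$, the quantity $-\E\Delta$ is the sum $g(A-x)+g(A+x)$ estimated in \cite{RC}.) If $\alpha\ne1$, then $\theta^{1-\alpha}=\sqrt\alpha$, and so
\begin{equation*}
e^{(\alpha-1)(D_\alpha(P_x\|q_\theta)-F(\theta))}
=\E\big[\alpha^{j/2}e^{-(\alpha-1)(\Delta+|p|^2/2)}\big].
\end{equation*}
The integrand is that of (\ref{cv}), with $\phi=1$ and $b=\sqrt\alpha$, multiplied by $e^{-(\alpha-\sqrt\alpha)\Delta}$. The expectation is thus at most one for $\alpha>1$ and at least one for $\alpha<1$. In both cases $D_\alpha(P_x\|q_\theta)\le F(\theta_\alpha)$.

\emph{Lower bounds.} The case $s=1$ of the following lemma completes the proof of (\ref{shannon}).

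\begin{lemma}\label{L1}
Let $\sigma=1$. For $0<s\le T$,
\begin{equation*}
C(sK)\ge\ell_T\Big(\frac s{\sqrt e}\Big)-\frac{d(T)s^2}{2T^2}.
\end{equation*}
\end{lemma}
\noindent\emph{Proof:} See Appendix \ref{AppA}.

\smallskip
For the other orders, let $T\ge16$ and write
\begin{equation}\label{par}
r=T^{1/4},\quad k=d(T),\quad\ell=\ell_T,\quad\eta=\delta_T(1)+\frac{7k}{4r}.
\end{equation}
The first part of the next lemma is the chi-square bound mentioned in the introduction. The second part provides an input that puts little mass near any one point.

\begin{lemma}\label{L2}
Let $\sigma=1$ and let $K$ be any nonempty compact convex set.

(a) For all $x\in K$, $0<s\le r^2+1$ and $0\le c<1$,
\begin{equation}\label{wilks}
\E\,e^{cG_{s(K-x)}(Z)}\le(1-c)^{-k/2}e^{c\eta}.
\end{equation}

(b) There is a probability measure $\mu$ on $K$ such that, for all $y\in K$ and $0<\lambda\le r^2$,
\begin{equation}\label{spread}
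\int e^{-\lambda|x-y|^2/2}\,d\mu(x)\le e^{-\ell(\sqrt\lambda)+\eta}.
\end{equation}
\end{lemma}
\noindent\emph{Proof:} See Appendix \ref{AppB}.

\smallskip
Let $\alpha\le r^2$, $\alpha\ne1$, and let $Q$ be any output law. Put $u_x(y)=|p_K(y)-x|^2/2$. By (\ref{spread}) and Fubini's theorem, some $x\in K$ satisfies
\begin{equation}\label{pick}
\log\E_Qe^{-\alpha u_x}\le-\ell(\sqrt\alpha)+\eta.
\end{equation}
H\"older's inequality gives, both for $\alpha<1$ and for $\alpha>1$,
\begin{equation}\label{holder}
D_\alpha(P_x\|Q)\ge\frac\alpha{\alpha-1}\log m-\log\E_Qe^{-\alpha u_x},
\end{equation}
where $m=\E_{P_x}e^{(1-\alpha)u_x}=\E e^{(1-\alpha)|p|^2/2}$, with $p=p_L(Z)$ and $L=K-x$.

If $\alpha<1$, then (\ref{obtuse}) and (\ref{wilks}) give $m\le\alpha^{-k/2}e^{(1-\alpha)\eta}$.

If $\alpha>1$, we apply (\ref{cv}) twice. With $b=\sqrt\alpha$ and $\phi=1$, it gives
\begin{equation*}
1\le\E\big[\alpha^{j/2}e^{(1-\alpha)|p|^2/2}\big].
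\end{equation*}
Next take $b=\alpha$ and $\phi=e^{(1-1/\alpha)G_{\alpha L}}$. Since $G_{\alpha L}(S_\alpha z)=\alpha^2|p|^2/2+\alpha\Delta$, the terms in $\Delta$ cancel. By (\ref{wilks}),
\begin{equation*}
\E\big[\alpha^{j}e^{(1-\alpha)|p|^2/2}\big]=\E\phi(Z)\le\alpha^{k/2}e^{(1-1/\alpha)\eta}.
\end{equation*}
By the Cauchy--Schwarz inequality, the last two displays imply $m\ge\alpha^{-k/2}e^{-(1-1/\alpha)\eta}$.

In both cases,
\begin{equation*}
\frac\alpha{\alpha-1}\log m\ge\frac{k\alpha\log\alpha}{2(1-\alpha)}-\eta
=\ell(\theta_\alpha)-\ell(\sqrt\alpha)-\eta.
\end{equation*}
With (\ref{pick}) and (\ref{holder}), this yields $C_\alpha\ge\ell(\theta_\alpha)-2\eta$. For $\alpha=1$, the same bound follows from Lemma \ref{L1}. For $\alpha>r^2$, we use $C_\alpha\ge C_{r^2}$ and
\begin{equation*}
\ell(\theta_\alpha)-\ell(\theta_{r^2})\le\frac{k\log r}{r^2-1}\le\frac k{2r}.
\end{equation*}
Hence $C_\alpha\ge\ell(\theta_\alpha)-2\delta_T(1)-4k/r$ for all $\alpha$. Since $\delta_T(1)\le\delta_T(\theta_\alpha)$, this proves (\ref{renyi}).
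\end{proof}

We now turn to error probabilities. Consider a sequence of channels (\ref{channel}) in which $n$, $K$ and $\sigma$ may all vary. We call it \emph{regular} if
\begin{equation}\label{regular}
d\to\infty\quad\text{and}\quad d(t)/d\to1\ \text{ for every fixed }t>0.
\end{equation}
The ratio $d/n$ is unrestricted and may tend to zero. Poltyrev's function is
\begin{equation*}
\mathcal E(\gamma)=\frac{e^{2\gamma}-1}2-\gamma\ \ge0.
\end{equation*}

\begin{theorem}\label{T2}
Along every regular sequence, $C=U+o(d)$. If $\gamma$ is fixed and $\log M=U-\gamma d+o(d)$, then
\begin{align}
-\tfrac1d\log P_e(M)&\to\mathcal E(\gamma)&&\text{if }0<\gamma\le\tfrac12\log2,\label{rel}\\
-\tfrac1d\log\big(1-P_e(M)\big)&\to\mathcal E(\gamma)&&\text{if }\gamma<0.\label{sc}
\end{align}
For $\gamma>\frac12\log2$, the upper limit of the left side of (\ref{rel}) is at most $\mathcal E(\gamma)$.
\end{theorem}

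\begin{proof}
Take $\sigma=1$. Place the $i$th set between two polytopes whose functions $F(t)$ and $d(t)$ are within one of its own on $[1/i,i]$. Both sequences of polytopes are regular, and $P_e(M)$ is monotone in $K$. We may therefore assume that $K$ is a polytope.

By (\ref{regular}), we can let $T\to\infty$ so slowly that $(d(T)-d(1/T))\log T=o(d)$. In the notation of (\ref{par}), $k=d+o(d)$ and $\eta=o(d)$. For fixed $t$, both $F(t)$ and $\ell(t)$ equal
\begin{equation}\label{flat}
U+d\log(t\sqrt e)+o(d).
\end{equation}
Theorem \ref{T1} now gives $C_\alpha=U+d\log(\theta_\alpha\sqrt e)+o(d)$ for each $\alpha$. For $\gamma\neq0$, $\rho=e^{2\gamma}-1$ and $\alpha=e^{-2\gamma}$, we have $\rho\log\theta_\alpha=-\gamma e^{2\gamma}$, so that
\begin{equation*}
\rho(C_\alpha-\log M)=d\,\mathcal E(\gamma)+o(d).
\end{equation*}
By (\ref{gal}) and (\ref{ari}), the lower limits in (\ref{rel}) and (\ref{sc}) are at least $\mathcal E(\gamma)$.

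\emph{An auxiliary channel.} For the reverse inequalities, we change the channel, as in the classical proofs for memoryless channels \cite{CK}. Here the change stretches the projection of the noise. Fix $b>0$. For $x\in K$, let $L=(K-x)/b$ and
\begin{equation*}
\tilde Y=x+S_b(Z)=x+\nu_L(Z)+b\,p_L(Z).
\end{equation*}
Then $p_K(\tilde Y)=x+bp$, $\nu_K(\tilde Y)=\nu$ and $j_K(\tilde Y)=j$. The density $v_x$ of $\tilde Y$ satisfies $v_x(\tilde Y)=b^{-j}\psi(Z)$. Since $b-1\le(b^2-1)/2$ and $\Delta\ge0$,
\begin{align*}
\log\frac{v_x(\tilde Y)}{\psi(\tilde Y-x)}
&=(b-1)\Delta+\frac{b^2-1}2|p|^2-j\log b\\
&\le\mathcal E(\log b)\ip Zp+\big(\ip Zp-j\big)\log b.
\end{align*}
With $\theta=1/(b\sqrt e)$, we also have
\begin{equation*}
\log\frac{v_x(\tilde Y)}{q_\theta(\tilde Y)}=F(\theta)-G_L+\frac j2\le F(\theta)+\frac{j-\ip Zp}2.
\end{equation*}

Eventually $1/b\le r^2+1$, so (\ref{wilks}) applies to $L$. Chernoff's bound then shows that $2G_L\le d+o(d)$ with probability $1-o(1)$. Differentiating (\ref{wilks}) at $c=0$ gives $\E G_L\le k/2+\eta$. By (\ref{obtuse}) and (\ref{stein}),
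\begin{equation*}
\E\big(\ip Zp-j\big)^2\le4\E G_L=O(d).
\end{equation*}
These estimates are uniform in $x$. Hence there are sets $\mathcal T_x$, of $v_x$-probability $1-o(1)$, on which
\begin{align}
v_x(y)&\le e^{d\mathcal E(\log b)+o(d)}\,\psi(y-x),\label{t1}\\
v_x(y)&\le e^{U-d\log b+o(d)}\,q_\theta(y),\label{t2}\\
|p_K(y)-x|^2&\le\tau^2,\qquad\tau^2=b^2d+o(d),\label{t3}
\end{align}
where no error term depends on $x$. Fix $\varepsilon>0$.

\emph{Below capacity.} Let $\gamma>0$ and $b=e^{\gamma+\varepsilon}$. Take any code, with codewords $x_i$ and disjoint decoding sets $\mathcal D_i$. By (\ref{t2}),
\begin{equation*}
\frac1M\sum_i\int_{\mathcal T_{x_i}\cap\mathcal D_i}v_{x_i}\le\frac{e^{U-d\log b+o(d)}}M=e^{-\varepsilon d+o(d)}.
\end{equation*}
The sets $\mathcal T_{x_i}\setminus\mathcal D_i$ thus have average $v_{x_i}$-probability $1-o(1)$. By (\ref{t1}), the error probability on the true channel is at least $e^{-d\mathcal E(\gamma+\varepsilon)-o(d)}$.

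\emph{Above capacity.} Let $\gamma<0$ and $b=e^{\gamma-\varepsilon}$. Draw $M$ codewords independently from the measure $\mu$ of Lemma \ref{L2}. The decoder looks for a unique codeword within distance $\tau$ of $p_K(Y)$. By (\ref{t1}) and (\ref{t3}), the transmitted codeword is within this distance with probability at least $e^{-d\mathcal E(\gamma-\varepsilon)-o(d)}$.

Condition on the transmitted codeword and on $Y$. By (\ref{spread}) with $\lambda=b^{-2}$, and by (\ref{flat}), the probability that another codeword is also within this distance is at most
\begin{equation*}
M\exp\Big(\frac{\tau^2}{2b^2}-\ell(1/b)+\eta\Big)=e^{-\varepsilon d+o(d)}.
\end{equation*}
Some code is therefore decoded correctly with probability at least $e^{-d\mathcal E(\gamma-\varepsilon)-o(d)}$. Letting $\varepsilon\to0$ in both cases proves the theorem.
\end{proof}

The next corollary shows that few SNRs are excluded, whatever the set. We measure a set of noise levels by the Lebesgue measure of the corresponding values of $\log\sigma$. One unit is about $8.69$ dB.

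\begin{corollary}\label{C1}
Let $0<\varepsilon\le1$, and let $K\subset\R^n$ be nonempty, compact and convex.

(a) Outside a set of noise levels of measure at most $\log^2(e/\varepsilon)/(4\varepsilon)$, we have $0\le U-C\le\varepsilon n$.

(b) Outside a set of measure at most $48\log^2(10/\varepsilon)/\varepsilon$, we have $0\le F(\theta_\alpha)-C_\alpha\le\varepsilon n$ for all $\alpha\ge\frac12$ simultaneously.

(c) Let $0<\gamma\le\frac12\log2$. There is a constant $c_0$, depending only on $\varepsilon$ and $\gamma$, such that the following holds if $n\ge c_0$. Outside a set of measure at most $c_0$, either $d\le\varepsilon n$ or
\begin{equation}\label{unif}
\big|\log P_e\big(\lceil e^{U-\gamma d}\rceil\big)+d\,\mathcal E(\gamma)\big|\le\varepsilon d.
\end{equation}
\end{corollary}

\begin{proof}
The quantity $d(t)$ is a monotone function of $\log t-\log\sigma$, with total increase at most $n$. Therefore, for $t\le T$,
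\begin{align}
\int_0^\infty\big(d(T)-d(t)\big)\frac{d\sigma}\sigma&\le n\log\frac Tt,\label{area}\\
\int_0^\infty\delta_T(t)\,\frac{d\sigma}\sigma&\le\frac n2\log^2\frac Tt.\nonumber
\end{align}
For (a), take $T=\varepsilon^{-1/2}$ in (\ref{shannon}). For (b), take $T=(8/\varepsilon)^4$ in (\ref{renyi}) and use $\delta_T(\theta_\alpha)\le\delta_T(\frac12)$. In each case the second error term is at most $\varepsilon n/2$. Markov's inequality bounds the measure of the set on which the first exceeds $\varepsilon n/2$.

For (c), there is an integer $i=i(\varepsilon,\gamma)$ such that (\ref{unif}) holds whenever $d\ge i$ and $d(i)-d(1/i)\le d/i$. Otherwise, counterexamples for $i=1,2,\dots$ would form a regular sequence. Along it $U/d\to\infty$, because $U=\int_0^{\theta_1}d(t)\,dt/t$, so the rounding of $M$ is negligible and Theorem \ref{T2} is contradicted. Now let $n\ge i/\varepsilon$. If $d>\varepsilon n$ and (\ref{unif}) fails, then $d(i)-d(1/i)>\varepsilon n/i$. By (\ref{area}), this happens on a set of measure at most $2i\log(i)/\varepsilon$.
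\end{proof}

Finally, consider a constraint with memory, given by a nonempty compact convex set $K_n\subset\R^n$ for each block length. Assume that
\begin{equation}\label{Phi}
\Phi(\sigma)=\lim_{n\to\infty}\frac1n\log\sum_{j=0}^n\frac{V_j(K_n)}{(2\pi e\sigma^2)^{j/2}}
\end{equation}
exists and is finite for all $\sigma>0$. By subadditivity, this is the case whenever $K_{m+n}\subset K_m\times K_n$. The function $\Phi$ is convex in $\log(1/\sigma)$, with slopes in $[0,1]$. Let $\kappa$ be its limiting slope as $\sigma\to0$.

\begin{corollary}\label{C2}
Under the assumption (\ref{Phi}),
\begin{equation}\label{mem1}
\lim_{\sigma\to0}\limsup_{n\to\infty}\Big|\frac{C(K_n)}n-\Phi(\sigma)\Big|=0.
\end{equation}
In particular, $\kappa$ is the pre-log. If $\kappa>0$ and $M_n=\lceil e^{n(\Phi(\sigma)-\gamma\kappa)}\rceil$, then for $0<\gamma\le\frac12\log2$,
\begin{equation}\label{mem2}
\lim_{\sigma\to0}\limsup_{n\to\infty}\Big|\frac1n\log P_e(M_n)+\kappa\,\mathcal E(\gamma)\Big|=0.
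\end{equation}
For $\gamma<0$, (\ref{mem2}) holds with $1-P_e$ in place of $P_e$.
\end{corollary}

\begin{proof}
By convexity, the limit points of $d(t)/n$ as $n\to\infty$ lie between the one-sided slopes of $\Phi$ at the noise level $\sigma/(t\sqrt e)$. Hence, for every fixed $t$,
\begin{equation}\label{slope}
\lim_{\sigma\to0}\limsup_{n\to\infty}|d(t)/n-\kappa|=0.
\end{equation}
By (\ref{delta}) and (\ref{shannon}), the upper limit in (\ref{mem1}) is at most $1/(2T^2)$ for every $T\ge1$. This proves (\ref{mem1}).

If either exponent statement failed, it would fail by a fixed amount along some $\sigma_i\to0$, each with arbitrarily large block lengths. By (\ref{Phi}) and (\ref{slope}), we could choose these lengths $n_i$ so large that $U/n_i-\Phi(\sigma_i)\to0$ and $d(t)/n_i\to\kappa$ for all rational $t>0$. By monotonicity the same would hold for all $t>0$. This regular sequence would contradict Theorem \ref{T2}.
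\end{proof}

\section{Numerical results and examples}\label{num}
We first compare (\ref{shannon}) with (\ref{epi}) and (\ref{sp}). For $k=d(\theta_1)$, the infimum in (\ref{sp}) is attained at $t=\theta_1$. The sphere-packing bound therefore exceeds $U$ by at least $\frac{n-k}2\log\frac n{n-k}$. When half of the dimensions are active, this excess is $0.25$ bit per dimension, however high the SNR.

Table \ref{tab} evaluates the bounds for a box with $n/2$ sides of length $\beta\sigma\sqrt{2\pi e}$ and $n/2$ sides of length $\beta^{-1}\sigma\sqrt{2\pi e}$. A box could also be treated one coordinate at a time. We use it because every entry follows from the closed form
\begin{equation*}
F(t)=\frac n2\log\big[(1+\beta t\sqrt e)(1+t\sqrt e/\beta)\big].
\end{equation*}

\begin{table}[t]
\caption{Capacity bounds in bits per dimension}\label{tab}
\centering
\begin{tabular}{lccc}
\hline
 & $\beta=10^2$ & $\beta=10^3$ & $\beta=10^4$\\
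 & $T=4$ & $T=8$ & $T=16$\\
\hline
Upper bound (\ref{sp}), at least & 3.586 & 5.234 & 6.893\\
Upper bound $U$ & 3.336 & 4.984 & 6.644\\
Lower bound in (\ref{shannon}) & 3.263 & 4.963 & 6.638\\
Lower bound (\ref{epi}) & 0.500 & 0.500 & 0.500\\
\hline
\end{tabular}
\end{table}

Boxes also show that Corollary \ref{C1}(a) is optimal up to its logarithmic factor. Let $\varepsilon\le0.08$ and $n=\lfloor0.08/\varepsilon\rfloor$, and take half-lengths $A_i=4^i$. Then $U-C$ is a sum of $n$ nonnegative scalar gaps. If $a=A_i/\sigma\in[\frac14,\frac34]$, the $i$th gap is at least
\begin{equation*}
\log\Big(1+a\sqrt{\tfrac2{\pi e}}\Big)-\tfrac12\log(1+a^2)>0.08.
\end{equation*}
Indeed, this function is concave on the interval and exceeds $0.083$ at both ends. Thus $U-C>\varepsilon n$ on a set of measure at least $\lfloor0.08/\varepsilon\rfloor\log3$.

For an example with memory, let $n$ symbols of amplitude at most $A$ pass through a linear filter with a bounded transfer function. Suppose that the whole response is observed in white noise. The noiseless responses form a zonotope $K_n$ of dimension at most $n$. Let $\Gamma$ be the Toeplitz Gram matrix of the $n$ shifted impulse responses, with principal submatrices $\Gamma_S$. The formula for the intrinsic volumes of a zonotope \cite{Schneider} gives, with $P=A^2/\sigma^2$,
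\begin{equation}\label{isi}
U=\log\sum_{S\subset\{1,\dots,n\}}\Big(\frac{2P}{\pi e}\Big)^{|S|/2}\sqrt{\det\Gamma_S}.
\end{equation}
By Fischer's determinant inequality, (\ref{isi}) is subadditive in $n$, so (\ref{Phi}) exists. Comparing the $\ell^1$ and $\ell^2$ norms of the $2^n$ terms gives
\begin{equation*}
0\le U-\frac12\log\det\Big(I+\frac{2P}{\pi e}\Gamma\Big)\le\frac n2\log2.
\end{equation*}
By Szeg\H{o}'s theorem, $\kappa$ is the fraction of the band on which the transfer function is nonzero. If $0<\kappa<1$, the lower bound (\ref{epi}) tends to zero per symbol as $n\to\infty$, and (\ref{sp}) is not tight. Corollary \ref{C2} still identifies the high-SNR capacity as the growth rate of (\ref{isi}), and the exponents, in the stated ranges, as $\kappa\mathcal E(\gamma)$.

\section{Conclusion}\label{concl}
We bounded the capacity and the R\'enyi capacities of the AWGN channel under an arbitrary compact convex constraint. Where the active dimension is large and varies slowly, the intrinsic volumes give the capacity up to $o(d)$, and the exponents above the critical rate are the same for all constraint sets.

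The results are asymptotic, and the constants in (\ref{renyi}) have not been optimized. At low SNR, $U$ is linear in the amplitude while the capacity is quadratic, so refinements such as \cite{Thangaraj,RC} remain better there. The exponent below the critical rate is not determined here.

\appendices
\section{Proof of Lemma \ref{L1}}\label{AppA}
By approximation from inside, we may assume that $K$ is a polytope. Let $k=d(T)$ and $v=T^2/s^2\ge1$. Then $C(sK)$ is the capacity of $TK$ with noise variance $v$.

Let $Y_1$ have the density $w_T$ in (\ref{wills}), independently of $Z$. We use the input $X=p_{TK}(Y_1)$, and write $\nu=Y_1-X$. Since $\nabla\log w_T=-\nu_{TK}$, every Lipschitz vector field $\xi$ satisfies
\begin{equation}\label{ibp}
\E\ip{\nu}{\xi(Y_1)}=\E\operatorname{div}\xi(Y_1).
\end{equation}
Taking $\xi=\nu_{TK}$ shows that the Fisher information is $J(Y_1)=\E|\nu|^2=n-k$. The differential entropy is therefore
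\begin{equation*}
h(Y_1)=F(T)+\frac n2\log(2\pi e)-\frac k2.
\end{equation*}

\emph{Step 1: adding noise to $Y_1$.} For $u>1$, let $Y_u=Y_1+\sqrt{u-1}\,Z$ have density $f_u$, and let $H=-\nabla^2\log f_u$. The density $w_T$ is log-concave, so $H\succeq0$ by Pr\'ekopa's theorem. By (\ref{Gdef}), $w_T$ is proportional to $\psi e^{G}$ with $G=G_{TK}$. Consequently,
\begin{equation*}
f_u(y)\propto e^{-|y|^2/(2u)}\,\E\exp G\Big(\frac yu+\sqrt{1-\frac1u}\,Z\Big).
\end{equation*}
The expectation is log-convex in $y$, because $G$ is convex. Hence $H\preceq I/u$.

Along the heat flow we have the identities \cite{Villani}
\begin{equation*}
\frac d{du}h(Y_u)=\frac12J(Y_u),\qquad\frac d{du}J(Y_u)=-\E\tr H^2,
\end{equation*}
and $J(Y_u)=\E\tr H$, with $H$ evaluated at $Y_u$. It follows that
\begin{equation*}
\frac d{du}\big(uJ(Y_u)\big)=\E\tr\big(H-uH^2\big)\ge0.
\end{equation*}
Fisher information is lower semicontinuous, so letting the initial time decrease to $1$ gives $uJ(Y_u)\ge n-k$. Integrating, we obtain
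\begin{equation}\label{step1}
h(Y_v)\ge F(T)+\frac n2\log(2\pi ev)-\frac k2\log(ev).
\end{equation}

\emph{Step 2: replacing $\nu$ by independent noise.} Let $e^{-\phi}$ be the density of $X+\sqrt vZ$. Its Hessian
\begin{equation*}
\nabla^2\phi(y)=\frac Iv-\frac1{v^2}\operatorname{Cov}\big(X\,\big|\,X+\sqrt vZ=y\big)
\end{equation*}
is bounded and is at most $I/v$. We use an interpolation of Slepian's type,
\begin{equation*}
R_\lambda=X+\lambda\nu+\sqrt{v-\lambda^2}\,Z,\qquad0\le\lambda\le1.
\end{equation*}
The Jacobian of $R_\lambda$ with respect to $Y_1$ is $\lambda I+(1-\lambda)\nabla p_{TK}$. For $\lambda<1$, Gaussian integration by parts in $Z$, followed by (\ref{ibp}) for fixed $Z$, gives
\begin{align*}
\frac d{d\lambda}\E\phi(R_\lambda)
&=\E\ip{\nu}{\nabla\phi(R_\lambda)}-\lambda\,\E\tr\nabla^2\phi(R_\lambda)\\
&=(1-\lambda)\,\E\tr\big[\nabla^2\phi(R_\lambda)\,\nabla p_{TK}(Y_1)\big]\\
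&\le(1-\lambda)\,k/v.
\end{align*}
The last step holds because $\nabla p_{TK}(Y_1)$ is an orthogonal projection of mean rank $k$. Since $R_1=Y_v$, the nonnegativity of relative entropy gives
\begin{equation*}
h(Y_v)\le\E\phi(R_1)\le h(X+\sqrt vZ)+\frac k{2v}.
\end{equation*}
Together with (\ref{step1}), this shows that
\begin{equation*}
I(X;X+\sqrt vZ)\ge F(T)-\frac k2\log(ev)-\frac k{2v},
\end{equation*}
which is the claimed bound.\hfill$\square$

\section{Proof of Lemma \ref{L2}}\label{AppB}
\emph{Part (a).} The set $s(K-x)$ increases with $s$, so it suffices to take $s=r^2+1$. Put $L=s(K-x)$ and $a=r^3$. Since $r\ge2$, we have $a+s\le T$. By convexity,
\begin{equation}\label{sum}
aK+L=(a+s)K-sx.
\end{equation}
Thus a copy of $L$ fits around every point of $aK$, inside a slightly larger dilate of $K$. We use this to bound the local quantity
\begin{equation*}
\Lambda(c)=\log\E e^{cG_L(Z)}
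\end{equation*}
by a difference of two global ones.

Fix $0\le c<1$ and let $v=1/(1-c)$. Let $R$ have the density
\begin{equation}\label{tilt}
\psi(z)e^{cG_L(z)-\Lambda(c)}\propto e^{-|z|^2/(2v)}\,e^{-c\dist(z,L)^2/2}.
\end{equation}
Then $\E G_L(R)=\Lambda'(c)$ and
\begin{equation}\label{hR}
h(R)=\frac n2\log2\pi+\frac12\E|R|^2-c\Lambda'(c)+\Lambda(c).
\end{equation}
Let $X$ take values in $aK$, independently of $R$ and $Z$. We estimate $I(X;X+R)$ from both sides.

For the upper estimate, use the translate of $w_{a+s}$ that corresponds to the set (\ref{sum}) as a test density. Since $\dist(X+R,aK+L)\le\dist(R,L)$, (\ref{Gdef}) gives
\begin{equation*}
h(X+R)\le F(a+s)+\frac n2\log2\pi+\frac12\E|R|^2-\Lambda'(c).
\end{equation*}
Subtracting (\ref{hR}), we get
\begin{equation}\label{up}
I(X;X+R)\le F(a+s)-\Lambda(c)-(1-c)\Lambda'(c).
\end{equation}

For the lower estimate we use Harg\'e's theorem \cite{Harge}. It states that if $R$ has a log-concave density with respect to $\mathcal N(0,vI)$, then $\E\phi(R-\E R)\le\E\phi(\sqrt vZ)$ for every convex $\phi$. By (\ref{tilt}), it applies here. With $X'$ an independent copy of $X$, take the convex function
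\begin{equation*}
\phi(z)=\E_X\log\E_{X'}\exp\frac{\ip z{X'-X}-\frac12|X'-X|^2}{v}.
\end{equation*}
The Donsker--Varadhan inequality, applied to the output $X+R-\E R$ with the mismatched metric $e^{-|y-x'|^2/(2v)}$, gives the first step in
\begin{align}
I(X;X+R)&\ge-\E\phi(R-\E R)\nonumber\\
&\ge-\E\phi(\sqrt vZ)=I(X;X+\sqrt vZ).\label{low}
\end{align}

We combine (\ref{up}) and (\ref{low}), maximize over $X$, and apply Lemma \ref{L1}:
\begin{align}
\Lambda(c)+(1-c)\Lambda'(c)&\le F(a+s)-C\big(a\sqrt{1-c}\,K\big)\nonumber\\
&\le\eta_0+\frac k2\big(1-\log(1-c)\big),\label{ode}
\end{align}
where
\begin{equation*}
\eta_0=\delta_T(a+s)+k\log\Big(1+\frac sa\Big)+\frac{ka^2}{2T^2}.
\end{equation*}
The function $\Lambda_0(c)=c\eta_0-\frac k2\log(1-c)$ satisfies (\ref{ode}) with equality. Hence $(\Lambda-\Lambda_0)/(1-c)$ is nonincreasing. It vanishes at $c=0$, so $\Lambda\le\Lambda_0$ on $[0,1)$.

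Finally, $s/a\le5/(4r)$ and $a^2/T^2=r^{-2}\le1/(2r)$. Therefore
\begin{equation}\label{eta0}
\eta_0+\frac k{2r^2}\le\delta_T(1)+\frac{7k}{4r}=\eta.
\end{equation}
This proves (\ref{wilks}), with $\eta_0\le\eta$ in place of $\eta$.

\emph{Part (b).} Let $t=r^2$, and let $\mu$ be the law of $p_{tK}(Y')/t$, where $Y'$ has the density $w_t$. For $y\in K$,
\begin{align*}
&e^{F(t)}\int e^{-\lambda|x-y|^2/2}\,d\mu(x)\\
&\quad\le\int\max_{x\in K}\big\{\psi(u-tx)\,e^{-\lambda|x-y|^2/2}\big\}\,du\\
&\quad=\E\exp\max_{z\in K-y}\Big\{t\ip Zz-\frac{t^2+\lambda}2|z|^2\Big\}\\
&\quad=\E\,e^{cG_{s'(K-y)}(Z)},
\end{align*}
where $s'=t+\lambda/t\le r^2+1$ and $c=t^2/(t^2+\lambda)$. We apply part (a) with $\eta_0$, and use $F(t)\ge\ell(t)$. The logarithm of the left side of (\ref{spread}) is then at most
\begin{equation*}
-\ell(t)+\frac k2\log\Big(1+\frac{t^2}\lambda\Big)+\eta_0
\le-\ell(\sqrt\lambda)+\frac{k\lambda}{2t^2}+\eta_0.
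\end{equation*}
Since $\lambda/t^2\le r^{-2}$, the claim follows from (\ref{eta0}).\hfill$\square$

\end{document}
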